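# Koopman Generator for Stability Analysis: Exact Spectrum and the Effect of Sampling with a Linear–Radial Product Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The reproducing kernel Hilbert space (RKHS) of a linear–radial product kernel was introduced so that the Koopman spectrum would disclose the stability of an equilibrium point. For a continuous-time system, one may examine either the *generator* or the operator obtained by *sampling*. We ask whether the two give the same verdict, and show that in general they do not. For a $C^\infty$ vector field in dimension $d\ge2$ whose equilibrium is exponentially stable and attracts a compact, forward-invariant Lipschitz region, we determine the spectrum of the generator: it is an explicit half-plane together with finitely many eigenvalues. The spectral mapping theorem fails exactly when one simple real eigenvalue of the Jacobian is slower than all the others. In the plane, the spectrum of the generator *characterizes exponential stability*, however stiff the system is, although the semigroup of a stable system can grow exponentially. For the same stable systems, we also determine the spectrum under random sampling intervals with any law compactly supported in $(0,\infty)$. On a ball, the sampled spectrum lies in the open unit disk for precisely the exponentially stable systems if and only if $d=2$ and the characteristic function of the interval vanishes at infinity. All results concern the exact operators, rather than their estimates from finite data.

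## 1. Introduction

A flow $\varphi_t$ acts on state-dependent functions through the Koopman semigroup $A_tg=g\circ\varphi_t$, whose generator is $Lg=f\cdot\nabla g$. Lyapunov conditions and controller synthesis are usually written in terms of $L$, whereas snapshot data describe $A_t$ at a sampling interval $t$. It is customary to pass between the two spectra by exponentiation, as one does for matrices. This paper asks whether that step is valid on the space built for stability analysis: *does the spectrum–stability relation depend on whether, and how, the system is sampled?*

**Spectrum on the linear–radial RKHS.** On suitable spaces of analytic functions, the Koopman spectrum at a stable equilibrium is generated by the eigenvalues of the Jacobian $F$ (Mezić, 2020). Sobolev-type RKHSs are more convenient for learning (Köhne et al., 2025), but their Koopman spectral radius is never below $1$. Tang and Ye (2025) therefore multiplied a Sobolev kernel of order $s$ by the linear kernel. They stated that, on the resulting space, a stable and smoothly linearizable map has its spectrum in the open unit disk $\mathbb D$.

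Tang (2026b) corrected this statement, and his is the closest earlier result. Let $\alpha_1$ be the largest real part of an eigenvalue of $F$. In the Hilbert case, he bounded the essential spectral radius of $A_t$ by $e^{\omega t}$, where $\omega=(s+1)\alpha_1-\frac12\operatorname{tr}F$, and showed that the bound is sharp for isotropic systems. He recovered the spectrum–stability relation under the condition $|\operatorname{tr}F|\le 2s|\alpha_1|$. Stiffer systems require a larger $s$ or a Banach space, so the space has to be matched to the system under examination.

**Generator versus semigroup.** On a Hilbert space, a semigroup can grow faster than the spectrum of its generator suggests (Zabczyk, 1975; Renardy, 1994). The discrepancy comes from unboundedness of the resolvent along vertical lines (Gearhart, 1978; Prüss, 1984). It cannot occur for positive semigroups on $L^p$ (Weis, 1995), which include the Koopman semigroups on those spaces. For transport equations on Sobolev spaces, approximate eigenfunctions of the generator are built from waves whose frequency is orthogonal to the flow (Shvydkoy and Latushkin, 2003; Shvydkoy, 2006). We borrow this idea for our lower bounds.

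**Random sampling.** Randomizing the sampling instants is a classical remedy for aliasing (Shapiro and Silverman, 1960). In operator terms, it replaces $A_t$ by its average against a measure. Batty et al. (2021, Section 7) proved a Hilbert space spectral mapping theorem for measures whose Fourier transform vanishes at infinity. For arbitrary measures we rely on the functional calculus of Zwart (2012) and Haase and Rozendaal (2013). These abstract tools need the spectrum and resolvent behavior of $L$ as input, which is what we supply.

**Contributions of this work.** We consider $C^\infty$ systems in dimension $d\geq 2$, without any linearizability or non-resonance condition. First, for an exponentially stable equilibrium attracting the state space, we compute $\sigma(L)$ (Theorem 7). Its half-plane part ends strictly to the left of $\omega$ whenever the slowest mode is strictly dominant. In the plane, we also find the exact growth exponent of the resolvent in the gap. Second, for the same systems, we compute the spectrum for every sampling law with compact support in $(0,\infty)$ (Theorem 8). Third, we show that in the plane one fixed kernel gives a necessary and sufficient stability certificate through $L$, and we identify the sampling laws that preserve it (Theorem 10). For $d\ge3$ we give the exact additional condition that the certificate requires. Finally, we discuss the consequence for kernel Lyapunov equations. The proofs are collected in Appendix A.

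## 2. Preliminaries

Throughout the paper, $d\ge2$, $s>d/2$ is real, and $\mathbb X\subset\mathbb R^d$ is the closure of a bounded, connected, open Lipschitz set containing the origin. The system is
$$\dot x=f(x),\qquad f\in C^\infty(\mathbb R^d,\mathbb R^d),\quad f(0)=0, \tag{1}$$
and its flow satisfies $\varphi_t(\mathbb X)\subset\mathbb X$ for $t\ge0$. The eigenvalues $\lambda_1,\dots,\lambda_d$ of $F=\mathrm Df(0)$ are listed with multiplicity and ordered by their real parts $\alpha_1\ge\dots\ge\alpha_d$. The origin is *exponentially stable on $\mathbb X$* if $\alpha_1<0$ and every orbit in $\mathbb X$ converges to $0$.

Functions are complex-valued, and $e_i(x)=x_i$. The symbol $q(t)$ stands for a factor $C(1+|t|)^M$ whose constants may change from line to line.

### 2.1. Koopman semigroup on the linear–radial RKHS

Let $H^r=W^{r,2}(\mathbb X)$, normed as the space of restrictions of $H^r(\mathbb R^d)$. Let $\kappa^=$ be a radial kernel whose RKHS is $H^s$, such as a Matérn or Wendland kernel (Wendland, 2004). Up to equivalence of norms, the RKHS of $\kappa(x,x')=(x^\top x')\,\kappa^=(x,x')$ is
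$$\mathcal H=\Big\{g=\sum_{i=1}^de_ih_i:\ h_i\in H^s\Big\},\qquad \|g\|^2=\min\sum_{i=1}^d\|h_i\|_{H^s}^2, \tag{2}$$
where the minimum is over all representations of $g$. Since the $h_i$ are continuous, every $g\in\mathcal H$ is differentiable at the origin. The next facts are from Tang and Ye (2025) and Tang (2026a,b).

**Lemma 1.** *A smooth change of coordinates on a neighborhood of $\mathbb X$ that fixes the origin induces an isomorphism of the spaces (2). The operators $A_t$ form a strongly continuous semigroup on $\mathcal H$. Smooth functions $g$ with $g(0)=0$ belong to $\operatorname{dom}L$, and $Lg=f\cdot\nabla g$.*

### 2.2. Normal form at a stable equilibrium

Let $R=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$, and let $\mathcal Q_\gamma$ be the span of the monomials $x^k$ with $\sum_i k_i\alpha_i=\gamma$. This space is finite-dimensional when $\alpha_1<0$. Resonances may prevent smooth linearization, but the following substitute is always available.

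**Lemma 2.** *Let the origin be exponentially stable on $\mathbb X$. After a change of coordinates as in Lemma 1, $f$ is a polynomial vector field with the following properties.*

*(i) We have $f_i\in\mathcal Q_{\alpha_i}$. The operator $f\cdot\nabla$ preserves each $\mathcal Q_\gamma$, and its eigenvalues there are the sums $\sum_i k_i\lambda_i$ with real part $\gamma$.*

*(ii) For $t\in\mathbb R$, $\varphi_t=\psi_t\circ e^{tR}=e^{tR}\circ\psi_t$, where $\psi_t$ is the flow of $f(x)-Rx$. The maps $\psi_t$ preserve volume and are polynomials of bounded degree, with coefficients bounded by $q(t)$.*

*(iii) If $\alpha_1>\alpha_2$, then $f_1=\alpha_1e_1$.*

### 2.3. Koopman operator under random sampling

A *sampling law* is a probability measure $\nu$ supported in some interval $[\tau_0,\tau_1]\subset(0,\infty)$. We define
$$A_\nu g=\int A_\tau g\,\mathrm d\nu(\tau),\qquad m(z)=\int e^{z\tau}\,\mathrm d\nu(\tau). \tag{3}$$
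Suppose that a snapshot is $y=\varphi_\tau(x)$, with $\tau\sim\nu$ independent of $x$. Then $\mathbb E[\kappa(y,\cdot)\mid x]=A_\nu^*\kappa(x,\cdot)$, so $A_\nu$ is the operator targeted by kernel regression on such data. Periodic sampling is the case of a point mass.

The law is called *Rajchman* if $m(iN)\to0$ as $|N|\to\infty$. Every law with a density is Rajchman, and no law with an atom is. We use the following result of Haase and Rozendaal (2013); see also Zwart (2012).

**Lemma 3.** *Let $G$ generate a strongly continuous semigroup on a Hilbert space, with growth bound less than $c$. The half-plane calculus $u\mapsto u(G)$, defined for bounded holomorphic $u$ on $\{\operatorname{Re}z<c\}$, extends the Hille–Phillips calculus. It is linear and multiplicative on the functions for which $u(G)$ is bounded. These include $e^{\tau z}u(z)$ for every bounded holomorphic $u$ and every $\tau>0$.*

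## 3. Koopman Generator using Linear–Radial Product Kernel

In this section the origin is exponentially stable on $\mathbb X$, and we work in the coordinates of Lemma 2. Put $\delta_j=\alpha_1-\alpha_j$ and $\bar\delta=\frac12\sum_j\delta_j$. Three rates govern the analysis:
$$\ell=\Big(s+1-\frac d2\Big)\alpha_1,\qquad \omega=\ell+\bar\delta=(s+1)\alpha_1-\tfrac12\operatorname{tr}F,\qquad \beta=\max\{\ell,\ \omega-\delta_2\}. \tag{4}$$
Since $\bar\delta=\delta_2/2$ for $d=2$ and $\bar\delta\ge\delta_2$ for $d\ge3$,
$$\beta=\begin{cases}s\alpha_1,& d=2,\\ s\alpha_1+\alpha_2-\frac12\operatorname{tr}F,& d\ge3.\end{cases} \tag{5}$$
Always $\beta\le\omega$, with equality if and only if $\alpha_1=\alpha_2$.

The following picture is only a guide to the proofs. A wave packet with position $x$ and frequency $\xi$ has weight about $|\xi|^s/|x|$ in $\mathcal H$. The numerator comes from the radial kernel and the denominator from the linear kernel. Placing both $x$ and $\xi$ along the slowest direction gives the rate $\omega$. An approximate eigenfunction of $L$, however, needs $\xi\perp f(x)$. The position must then move to the second slowest direction, which costs $\delta_2$.

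### 3.1. Cancellation in time integrals

To exploit this cancellation, we first describe $\mathcal H$ through gradients. Let $\mathcal G=H^s+\sum_ie_iH^{s-1}$, normed by the infimum over representations. For $\mathcal Y\in\{H^r,\mathcal G,\mathcal H\}$, let $[u]_{\mathcal Y,n}$ be the distance from $u$ to the polynomials of degree at most $n$ in $\mathcal Y$.

**Lemma 4.** *On $\mathcal H$, the norms $\|g\|$ and $\sum_j\|\partial_jg\|_{\mathcal G}$ are equivalent. Moreover, $[g]_{\mathcal H,n+1}\le C_n\sum_j[\partial_jg]_{\mathcal G,n}$ for every $n$.*

The subspace $\mathcal P=\bigoplus_{-K\le\gamma<0}\mathcal Q_\gamma$ is finite-dimensional and invariant. Let $\bar A_t$ be the induced semigroup on $\mathcal H/\mathcal P$, and $\bar L$ its generator. The next lemma is our main estimate. It says that time integrals of the semigroup change their growth rate from $\omega$ to $\beta$ after a delay that is logarithmic in the frequency.

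**Lemma 5.** *The following hold when $K$ is large enough, depending only on $f$ and $s$.*

*(i) $\|\bar A_t\|\le q(t)e^{\omega t}$ for $t\geq0$.*

*(ii) Suppose that $\delta_2>0$. Let $z\in\mathbb C$ and $a=\operatorname{Re}z$, and define $T$ by $e^{\delta_2T}=1+|z|$. For $T\le t\le t'\le t+1$,*
$$\Big\|\int_t^{t'}e^{-z\theta}\bar A_\theta\,\mathrm d\theta\Big\|\le q(t)\,e^{(\omega-a)T}e^{(\beta-a)(t-T)}, \tag{6}$$
*with constants independent of $\operatorname{Im}z$.*

We fix such a $K$ from now on. Part (i) is a form of the bound of Tang (2026b).

### 3.2. Approximate eigenfunctions

For the opposite direction, define $\iota(z)=\inf\{\|(z-L)g\|:g\in\operatorname{dom}L,\ \|g\|=1\}$.

**Lemma 6.** *(i) If $\operatorname{Re}z\le\beta$, then $\iota(z)=0$.*

*(ii) If $\delta_2>0$ and $a<\omega$, then $\iota(a+iN)\le|N|^{-(\omega-a)/\delta_d+o(1)}$ as $|N|\to\infty$.*

## 4. Koopman Spectrum, Sampling, and Stability of Equilibrium Point

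### 4.1. Spectrum of the generator

Let $\Lambda$ be the set of sums $\sum_ik_i\lambda_i$ with nonnegative integers $k_i$, not all zero.

**Theorem 7.** *Let the origin of (1) be exponentially stable on $\mathbb X$. Then*
$$\sigma(L)=\{z:\operatorname{Re}z\le\beta\}\cup\Lambda. \tag{7}$$
*If $\alpha_1>\alpha_2$ and $\beta<a<\omega$, then as $|N|\to\infty$,*
$$|N|^{(\omega-a)/\delta_d-o(1)}\le\|(a+iN-L)^{-1}\|\le|N|^{(\omega-a)/\delta_2+o(1)}. \tag{8}$$

For $d=2$, the two exponents in (8) coincide, and the half-plane in (7) does not depend on the fast eigenvalue at all. For instance, with eigenvalues $-1$ and $-3$, Tang (2026b) encloses the essential spectrum in $\{\operatorname{Re}z\le1-s\}$, while the true half-plane is $\{\operatorname{Re}z\le-s\}$.

### 4.2. Spectrum under sampling

Apart from points of $\Lambda$, the strip $\beta<\operatorname{Re}z\le\omega$ contains no spectrum. By (8), it does contain approximate eigenvalues of high frequency, and sampling can fold these back. Define
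$$\mathcal C_\nu=\Big\{\lim_{n\to\infty}m(z_n):\ \operatorname{Re}z_n\le\omega,\ |z_n|\to\infty\Big\},$$
where all sequences for which the limit exists are allowed. This set always contains $0$.

**Theorem 8.** *Let the origin of (1) be exponentially stable on $\mathbb X$. For every sampling law,*
$$\sigma(A_\nu)=m(\sigma(L))\cup\mathcal C_\nu. \tag{9}$$
*If $\nu$ is Rajchman, then $\mathcal C_\nu=\{0\}$.*

The Rajchman case is an instance of the theorem of Batty et al. (2021). For a point mass at $t$, the set $\mathcal C_\nu$ is the closed disk of radius $e^{\omega t}$. Comparing this with (7) gives the following.

**Corollary 9.** *Let the origin of (1) be exponentially stable on $\mathbb X$, and let $t>0$. Then $\sigma(A_t)\setminus\{0\}=e^{t\sigma(L)}$ if and only if $\alpha_1=\alpha_2$.*

Neither factor of the kernel produces this failure by itself. The linear kernel has a finite-dimensional RKHS. On the radial space $H^s$, the proof of Lemma 6(i) applies without the weight $1/|x|$, and puts $\{\operatorname{Re}z\le s\alpha_1-\frac12\operatorname{tr}F\}$ in the spectrum of the generator. By (12) below, this already reaches the growth rate modulo polynomials.

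### 4.3. Stability certificate

We now drop the assumption that the origin is stable.

**Theorem 10.** *(a) For every system (1), the following are equivalent:*

1. *$0\notin\sigma(L)$;*
2. *$\sigma(L)\subset\{\operatorname{Re}z<0\}$;*
3. *the origin is exponentially stable on $\mathbb X$ and $\beta<0$.*

*For a Rajchman sampling law $\nu$, they are also equivalent to $\sigma(A_\nu)\subset\mathbb D$.*

*(b) For $d=2$, exponential stability on $\mathbb X$ implies $\beta<0$ and $\max\operatorname{Re}\sigma(L)=\alpha_1$.*

*(c) Let $\mathbb X$ be the closed unit ball, and fix $s$ and a sampling law $\nu$. The equivalence*
$$\text{the origin is exponentially stable on }\mathbb X\iff\sigma(A_\nu)\subset\mathbb D$$
*holds for all systems (1) if and only if $d=2$ and $\nu$ is Rajchman.*

The relation sought by Tang and Ye (2025) thus holds for all smooth planar flows, once it is read from the generator or from a clock whose intervals have a density. From dimension three onward, no sampling law makes it hold for all systems.

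## 5. Worked Example

We return to the Van der Pol oscillator studied by Tang and Ye (2025):
$$\dot x_1=x_2,\qquad\dot x_2=\mu(1-x_1^2)x_2-x_1,\qquad\mu<0.$$
Let $\mathbb X$ be a centered disk of radius less than $1$. There $\frac{\mathrm d}{\mathrm dt}|x|^2=2\mu(1-x_1^2)x_2^2\le0$. LaSalle's principle and the Jacobian then show that the origin is exponentially stable on $\mathbb X$.

For $-2\le\mu<0$ we have $\alpha_1=\alpha_2$, so spectral mapping holds. This range contains their experiment at $\mu=-1$. For $\mu<-2$, the eigenvalues are $-1/\varrho$ and $-\varrho$, where $\varrho>1$ and $\mu=-\varrho-1/\varrho$. Spectral mapping now fails, and $\omega>0$ exactly when
$$\mu<-\frac{2s+2}{\sqrt{2s+1}}.$$
At this parameter value, the periodically sampled spectrum leaves the unit disk without any bifurcation of the equilibrium.

Take $s=5/2$, which corresponds to the $C^2$ Wendland kernel, and $\mu=-17/4$. Then $\alpha_1=-1/4$, $\alpha_2=-4$ and $\omega=5/4$. Theorem 7 gives
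$$\sigma(L)=\{\operatorname{Re}z\le-\tfrac58\}\cup\{-\tfrac12,-\tfrac14\},\qquad\|(iN-L)^{-1}\|=|N|^{1/3+o(1)}.$$
Theorem 8 gives the following spectral radii.

| Sampling interval | Spectral radius of $A_\nu$ |
|---|---|
| exactly $0.2$ | $e^{1/4}\approx1.28$ |
| uniform on $[0.2-\epsilon,\,0.2+\epsilon]$, for any $0<\epsilon<0.2$ | $m(-1/4)\approx0.95$ |
| any sampling law carried by a grid $h\mathbb N$ | $m(5/4)>1$ |

The last row uses the periodicity of $m$. Arbitrarily small continuous jitter restores the certificate, and rounding the intervals to a grid destroys it again. The restoration is not uniform. As $\epsilon\to0$, $A_\nu\to A_{0.2}$ strongly, so the transient $\sup_n\|A_\nu^n\|$ tends to infinity.

## 6. Discussions on Implications on Koopman-based Control

Tang and Ye (2025, 2026) and Tang (2026a) seek Lyapunov functions of the form $V(x)=\langle\kappa(x,\cdot),P\kappa(x,\cdot)\rangle$. Write a decay rate as $w=\sum_i|g_i|^2$, and let $Q=\sum_ig_i\times g_i$ be the corresponding sum of rank-one operators. In continuous time the natural candidate is
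$$P=\int_0^\infty A_tQA_t^*\,\mathrm dt,\qquad\operatorname{tr}P=\sum_i\int_0^\infty\|A_tg_i\|^2\,\mathrm dt. \tag{10}$$
A spectrum in the left half-plane does not make this trace finite. In the example above, the semigroup grows, so by the theorem of Datko (1970) the trace is infinite for some $Q$ of rank one. One derivative along the flow removes the difficulty.

**Corollary 11.** *Let the origin of (1) be exponentially stable on $\mathbb X$. For $g\in\operatorname{dom}L$ and $t\ge0$,*
$$\|A_tg\|\le q(t)\,e^{\max\{\alpha_1,\beta\}t}\,(\|g\|+\|Lg\|).$$

Suppose that $\beta<0$ and $\sum_i(\|g_i\|^2+\|Lg_i\|^2)<\infty$. Then (10) converges in trace norm, and $V(x)=\int_0^\infty w(\varphi_t(x))\,\mathrm dt$ satisfies $\dot V=-w$. This applies to every smooth planar closed loop that is exponentially stable on $\mathbb X$. In contrast, requiring the closed-loop semigroup to decay in operator norm excludes all planar designs with $\alpha_2/\alpha_1\ge2s+1$.

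## 7. Conclusion

For smooth systems that are exponentially stable on their state space, we have found the spectrum of the Koopman generator on the linear–radial RKHS, and the spectrum under every sampling law with compact support in $(0,\infty)$. The two factors of the kernel interact to break the spectral mapping theorem whenever one mode is strictly slowest. In the plane, the generator characterizes exponential stability, and exactly the Rajchman clocks inherit this property.

We have not treated vector fields of finite smoothness, nor closed the gap between the exponents in (8) when $\delta_2<\delta_d$. Since the discrepancy occurs at high frequency, it also remains to be determined how much of it a finite-rank estimator displays.

## Appendix A. Technical Proofs

We omit $n$ from $[\cdot]_{\mathcal Y,n}$ in upper bounds that hold for all $n$ beyond a threshold depending only on $f$ and $s$. Multiplying by a polynomial of bounded degree merely raises this threshold. We write $A_tu=u\circ\varphi_t$ also for $u\notin\mathcal H$.

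### A.1. Proof of Lemma 2

We use the Poincaré–Dulac theorem in its smooth form (Sternberg, 1957; Chen, 1963). If $f$ is $C^\infty$ and $F$ is Hurwitz, then a local $C^\infty$ diffeomorphism $\Psi$ fixing $0$ conjugates $f$ to a real polynomial field $\tilde f$ that has linear part $F$ and commutes with the semisimple part of $F$.

A resonance $\lambda_i=\sum_jk_j\lambda_j$ implies $\alpha_i=\sum_jk_j\alpha_j$. Hence $\tilde f$ also commutes with the real linear map that acts as $\alpha_i$ on the generalized eigenspace of $\lambda_i$. In linear coordinates where this map is $R$, commutation means $\tilde f_i\in\mathcal Q_{\alpha_i}$.

Thus $\tilde f\cdot\nabla$ preserves $\mathcal Q_\gamma$. Its nonlinear part raises the degree, so its eigenvalues are those of $(Fx)\cdot\nabla$. This proves (i).

The $i$-th component of the flow $\tilde\varphi_t$ is $\exp(t\tilde f\cdot\nabla)e_i$, computed in $\mathcal Q_{\alpha_i}$, where all eigenvalues have real part $\alpha_i$. This gives completeness of the flow and the coefficient bounds. Also, $\operatorname{div}\tilde f\in\mathcal Q_0$ is the constant $\operatorname{tr}F=\operatorname{tr}R$, so $\psi_t$ preserves volume. This proves (ii). If $\alpha_1>\alpha_2$, then $\mathcal Q_{\alpha_1}=\mathbb Ce_1$, which proves (iii).

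Finally, the formula $\tilde\varphi_{-t}\circ\Psi\circ\varphi_t$, for large $t$, extends $\Psi$ to a conjugating diffeomorphism on a neighborhood of $\mathbb X$. The image of $\mathbb X$ is again a Lipschitz region. ∎

### A.2. Proof of Lemma 4

*A dilation bound.* For $r\ge0$, $w\in H^r(\mathbb R^d)$ and an invertible matrix $G$,
$$[w\circ G]_{H^r}\le C\|G\|^r|\det G|^{-1/2}\|w\|_{H^r(\mathbb R^d)}. \tag{11}$$
By a change of variables, it suffices to show $[w]_{H^r,n}\le C\||\xi|^r\hat w\|_{L^2}$ for $n\ge r$. This is clear for the part of $w$ with frequencies $|\xi|>1$. For the remaining part, all derivatives of order $n+1$ are uniformly bounded by $C\||\xi|^r\hat w\|_{L^2}$, and we subtract its Taylor polynomial of degree $n$.

*An embedding.* Let $u\in H^{s+1}(\mathbb R^d)$ with $u(0)=0$. Then $u=\sum_ie_i\int_0^1(\partial_iu)(\theta\,\cdot)\,\mathrm d\theta$. The integrands are bounded in the supremum norm. By (11) and $s>d/2$, they are also bounded in $H^s$ modulo polynomials. Hence they are bounded in $H^s$, and $\|u\|\le C\|u\|_{H^{s+1}(\mathbb R^d)}$.

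*Equivalence of norms.* Put $\Gamma=\sum_j\|\partial_jg\|_{\mathcal G}$. The identity $\partial_jg=h_j+\sum_ie_i\partial_jh_i$ gives $\Gamma\le C\|g\|$.

Conversely, the Poincaré inequality, the Sobolev embedding and $g(0)=0$ give $\|g\|_{H^s}\le C\|\nabla g\|_{H^{s-1}}\le C\Gamma$. Take $\chi\in C_c^\infty(\operatorname{int}\mathbb X)$ equal to $1$ near $0$. Since $1=\sum_ie_i^2/|x|^2$ away from $0$, we get $\|(1-\chi)g\|\le C\Gamma$.

For $v=\chi g$, write $\partial_jv=u_j+\sum_ie_ik_{ij}$ on $\mathbb R^d$. Here $u_j\in H^s(\mathbb R^d)$ and $k_{ij}\in H^{s-1}(\mathbb R^d)$ have compact support and norms at most $C\Gamma$. With $M_j=(1-\Delta)^{-1}\partial_j$,
$$v=\Big((1-\Delta)^{-1}v-\sum_jM_ju_j-\sum_{i,j}(M_je_i-e_iM_j)k_{ij}\Big)-\sum_{i,j}e_iM_jk_{ij}.$$
The operator $M_j$ is a Fourier multiplier of order $-1$, and its commutator with $e_i$ is one of order $-2$. The last sum therefore has $\mathcal H$-norm at most $C\Gamma$. The bracket has $H^{s+1}(\mathbb R^d)$-norm at most $C\Gamma$ and vanishes at $0$, so the embedding applies to it. Thus $\|g\|\le C\Gamma$.

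*Distances.* It follows that $\nabla\mathcal H$ is closed in $\mathcal G^d$. So is its sum with the finite-dimensional space of polynomial fields of degree at most $n$. Hence $\nabla$, followed by the quotient by these fields, has closed range. Its kernel consists of the polynomials of degree at most $n+1$ in $\mathcal H$. The open mapping theorem gives the last assertion. ∎

### A.3. Proof of Lemma 5

*Step 1: bounds at a fixed time.* Let $r\in\{s-1,s\}$, and extend $h\in H^r$ to $\mathbb R^d$ with the same norm. Take $\zeta\in C_c^\infty(\mathbb R^d)$ equal to $1$ on a centered ball containing $\mathbb X$, and set $v_t=\zeta\cdot(h\circ\psi_t)$. By Lemma 2(ii), the chain rule at integer orders, and interpolation,
$$\|v_t\|_{H^r(\mathbb R^d)}\le q(t)\|h\|_{H^r}.$$
On $\mathbb X$ we have $A_th=v_t\circ e^{tR}$, so (11) yields
$$[A_th]_{H^r}\le q(t)\,e^{(r\alpha_1-\operatorname{tr}F/2)t}\|h\|_{H^r}. \tag{12}$$

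For a fixed $p\in\mathcal Q_{\alpha_i}$, we have $A_tp=\sum_je_jp_j$, where the $p_j$ are polynomials of bounded degree with coefficients at most $q(t)e^{\alpha_it}$. Multiplying by $A_tp$ in (12) gives
$$[A_t(ph)]_{\mathcal H}\le q(t)e^{(\omega-\delta_i)t}\|h\|_{H^s},\qquad[A_t(pk)]_{\mathcal G}\le q(t)e^{(\omega-\alpha_1-\delta_i)t}\|k\|_{H^{s-1}}. \tag{13}$$
For large $K$, the space $\mathcal P$ contains all polynomials in $\mathcal H$ of any prescribed degree. So the first bound, with $p=e_i$, proves (i). The second bound and (12) give
$$[A_tu]_{\mathcal G}\le q(t)e^{(\omega-\alpha_1)t}\|u\|_{\mathcal G}. \tag{14}$$

*Step 2: the leading term is a time derivative.* Assume $\delta_2>0$, and let $g=\sum_ie_ih_i$ be a minimal representation. The chain rule gives $\nabla A_tg=\sum_k(\nabla A_te_k)\,A_t\partial_kg$. By (14), the terms with $k\ge2$ have $[\cdot]_{\mathcal G}$ at most $q(t)e^{(\omega-\delta_2)t}\|g\|$ in each component.

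For $k=1$ we have $A_te_1=e^{\alpha_1t}e_1$. Since $f_1=\alpha_1e_1$,
$$\partial_1g=h_1+\alpha_1^{-1}f\cdot\nabla h_1+\sum_{i\ge2}\big(e_i\,\partial_1h_i-\alpha_1^{-1}f_i\,\partial_ih_1\big).$$
We apply (13) to the last sum, with $p=e_i$ and $p=f_i$. Since $A_t(f\cdot\nabla h_1)=\frac{\mathrm d}{\mathrm dt}A_th_1$ in $L^2(\mathbb X)$, we obtain
$$\nabla A_tg=\frac1{\alpha_1}\frac{\mathrm d}{\mathrm dt}\big(e^{\alpha_1t}A_th_1\big)\,\nabla e_1+r_t,\qquad[r_t]_{\mathcal G}\le q(t)e^{(\omega-\delta_2)t}\|g\|. \tag{15}$$

*Step 3: splitting the leading term.* Put $Z_tw=e^{\alpha_1t}w(e^{\alpha_1t}\,\cdot)$ and $E_\theta=\operatorname{diag}(e^{-\delta_j\theta})$. By (11) and Plancherel's theorem, respectively,
$$\Big[Z_t\Big(u+\sum_ie_ik_i\Big)\Big]_{\mathcal G}\le Ce^{\ell t}\Big(\|u\|_{H^s}+\sum_i\|k_i\|_{H^{s-1}}\Big),\qquad\|w\circ E_\theta\|_{H^r}\le e^{\bar\delta\theta}\|w\|_{H^r}, \tag{16}$$
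for $t,\theta\geq0$, with the Sobolev norms taken on $\mathbb R^d$.

Let $v_t$ be as in Step 1, for $h=h_1$. For $t\ge T$, write $e^{\alpha_1t}A_th_1=Z_t(v_t\circ E_t)=U_t+W_t$, where
$$U_t=Z_t(v_t\circ E_T),\qquad W_t=-Z_t\Big(\sum_{j\ge2}e_j\,\delta_j\int_T^te^{-\delta_j\theta}\,(\partial_jv_t)\circ E_\theta\,\mathrm d\theta\Big).$$
This is the fundamental theorem of calculus in $\theta$. By (16),
$$[W_t]_{\mathcal G}\le q(t)\,e^{\ell t}\big(e^{(\bar\delta-\delta_2)T}+e^{(\bar\delta-\delta_2)t}\big)\|g\|. \tag{17}$$

Next,
$$\partial_tU_t=Z_t\Big(\Big(\alpha_1v_t+\alpha_1\sum_ie_i\partial_iv_t+\partial_tv_t\Big)\circ E_T\Big).$$
The field $f(x)-Rx$ vanishes at $0$. Therefore $\partial_tv_t=\zeta\,(f-Rx)\cdot\nabla(h_1\circ\psi_t)$ has the form $\sum_ie_ik_i$ with $\|k_i\|_{H^{s-1}(\mathbb R^d)}\le q(t)\|g\|$. By (16) again,
$$[\partial_tU_t]_{\mathcal G}\le q(t)\,e^{\ell t+\bar\delta T}\|g\|. \tag{18}$$

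*Step 4: integration.* The functions $r_\theta$, $\partial_\theta U_\theta$ and $W_\theta$ are continuous in $\theta$ with values in $\mathcal G$, because composition with a smooth family of diffeomorphisms is strongly continuous on Sobolev spaces.

Multiply (15) at time $\theta$ by $e^{-z\theta}$ and integrate over $[t,t']$. Integrate by parts in the term containing $W_\theta$ only, which costs a factor $C(1+|z|)=Ce^{\delta_2T}$. Lemma 4, together with (15), (17) and (18), gives
$$\Big[\int_t^{t'}e^{-z\theta}A_\theta g\,\mathrm d\theta\Big]_{\mathcal H}\le q(t)\,e^{-at}\Big(e^{\ell t+\bar\delta T}+e^{\delta_2T+(\omega-\delta_2)t}\Big)\|g\|.$$
The two exponents in the bracket equal $\omega T+\ell(t-T)$ and $\omega T+(\omega-\delta_2)(t-T)$. Both are at most $\omega T+\beta(t-T)$, which proves (6). ∎

### A.4. Proof of Lemma 6

*Preparation.* For $b\in C_c^\infty(\mathbb R^d)$ and a real function $S$ that is smooth near its support,
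$$\lim_{|N|\to\infty}|N|^{-s}\|e^{iNS}b\|_{H^s(\mathbb R^d)}=\big\||\nabla S|^sb\big\|_{L^2}. \tag{19}$$
To see this, rescale the measure $|\widehat{e^{iNS}b}|^2\mathrm d\xi$ by $\xi\mapsto\xi/N$. By the Leibniz rule and Plancherel's theorem, all its moments converge to those of the push-forward of $|b|^2\mathrm dx$ under $\nabla S$. That measure has compact support, so the method of moments gives (19).

Let $\Sigma$ be a small level ellipsoid of a quadratic Lyapunov function of $F$, bounding a solid ellipsoid in $\operatorname{int}\mathbb X$. Every nonzero orbit of the normal form crosses $\Sigma$ exactly once, transversally. Hence $x=\varphi_\theta(y)$ defines coordinates $(\theta,y)\in\mathbb R\times\Sigma$ on $\mathbb R^d\setminus\{0\}$. In them, $f\cdot\nabla=\partial_\theta$ and $\mathrm dx=e^{\theta\operatorname{tr}F}\mathrm d\theta\,\mathrm dy$, for a smooth positive measure $\mathrm dy$.

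Fix a smooth $\chi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and a nonzero $\vartheta\in C_c^\infty(0,1)$. For $T\ge1$ and $\eta\in C^\infty(\Sigma)$, we use the test functions
$$g=e^{iNS}e^{z\theta}\chi(\theta-T)\,\eta(y). \tag{20}$$
They are smooth and vanish near $0$, so they lie in $\operatorname{dom}L$. Moreover $\|g\|\ge c\,\|\vartheta(\theta)g\|_{H^s(\mathbb R^d)}$ for a fixed $c>0$, and the function $\vartheta(\theta)g$ does not depend on $T$.

*Part (i) for $a=\operatorname{Re}z<\omega-\delta_2$.* The space $\mathcal Q_{\alpha_1}$ consists of linear functions, and $L$ is invertible on it. Choose a real $u\in\mathcal Q_{\alpha_1}$ with $Lu=e_1$, and a point $y_0\in\Sigma$ on the $x_2$-axis. Then $\nabla u\cdot f(y_0)=0$. Hence there is a smooth real $S=S(y)$ with $\nabla S(y_0)=\nabla u\ne0$.

Since $S$ is constant along orbits,
$$\xi_\theta:=\nabla S(\varphi_\theta(y_0))=\nabla(u\circ\varphi_{-\theta}),\qquad|\xi_\theta|\le q(\theta)e^{-\alpha_1\theta}.$$
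The polynomial $e_2\circ\varphi_{-\theta}$ has no constant term and has coefficients at most $q(\theta)e^{-\alpha_2\theta}$. At the point $\varphi_\theta(y_0)\in\mathbb X$ it takes the fixed value $e_2(y_0)\neq0$. Therefore $|\varphi_\theta(y_0)|^{-1}\le q(\theta)e^{-\alpha_2\theta}$ for $\theta\geq0$.

The residual of (20) is $(L-z)g=e^{iNS}e^{z\theta}\chi'(\theta-T)\eta(y)$. We represent it in (2) with $h_i=e_i|x|^{-2}(L-z)g$, and let $N\to\infty$ using (19). This gives
$$\iota(z)^2\le C\,\frac{\iint e^{(2a+\operatorname{tr}F)\theta}\,|\chi'(\theta-T)\eta|^2\,|\nabla S|^{2s}|x|^{-2}\,\mathrm d\theta\,\mathrm dy}{\iint e^{(2a+\operatorname{tr}F)\theta}\,|\vartheta(\theta)\eta|^2\,|\nabla S|^{2s}\,\mathrm d\theta\,\mathrm dy}.$$
Next let $|\eta|^2\mathrm dy$ tend to the point mass at $y_0$. The denominator tends to a positive number independent of $T$, so
$$\iota(z)\le q(T)\,e^{(a+\operatorname{tr}F/2-s\alpha_1-\alpha_2)T}=q(T)\,e^{(a-\omega+\delta_2)T}.$$
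Letting $T\to\infty$ gives $\iota(z)=0$.

*The rest of part (i).* If $\beta>\omega-\delta_2$, then $d=2$, $\delta_2>0$ and $\beta=s\alpha_1$. For $\operatorname{Re}z<\beta$, put $b=z/\alpha_1$ and $g=|x_1|^b$. Then $A_tg=e^{zt}g$, and $g$ is locally in $H^s$ because $\operatorname{Re}b>s$.

The functions $h_i=e_ig/|x|^2$ are homogeneous of degree $b-1$. In a smooth dyadic partition, their pieces at $|x|\approx2^{-j}$, $j\geq0$, have $H^s(\mathbb R^2)$-norm $O(2^{-j(\operatorname{Re}b-s)})$. These norms are summable, so $g\in\mathcal H$ is an eigenfunction of $L$. In all cases, the line $\operatorname{Re}z=\beta$ follows from the continuity of $\iota$.

*Part (ii).* In (20) take $z=a$, a fixed nonzero $\eta$ supported in $\{y_1>0\}$, and $S=\alpha_1^{-1}\log x_1$. Then $f\cdot\nabla S=1$. Choose $T$ with $e^{\delta_dT}=|N|$. By (19), $\|g\|\ge c'|N|^s$ for large $|N|$, with $c'>0$.

Let $b_0=e^{a\theta}\chi'(\theta)\eta(y)/x_1$, a fixed function in $C_c^\infty(\{x_1>0\})$. Since $\psi_{-T}$ preserves $x_1$,
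$$\frac{(L-a-iN)g}{x_1}=e^{(a+iN-\alpha_1)T}\,w,\qquad w=\big(e^{iNS}\cdot(b_0\circ\psi_{-T})\big)\circ e^{-TR}.$$
The function $b_0\circ\psi_{-T}$ has Sobolev norms at most $q(T)$, and on its support $x_1$ stays in a fixed compact subset of $(0,\infty)$. Each derivative of $w$ in $x_1$ costs a factor of order $|N|e^{-\alpha_1T}$. Each derivative in $x_j$, $j\ge2$, costs $e^{-\alpha_jT}\le|N|e^{-\alpha_1T}$. Thus
$$\|w\|_{H^r(\mathbb R^d)}\le q(T)\,e^{T\operatorname{tr}F/2}\big(|N|e^{-\alpha_1T}\big)^r$$
for integers $r\geq0$, and for $r=s$ by Hölder's inequality on the Fourier side. Hence $\iota(a+iN)\le q(T)e^{(a-\omega)T}$, which is the claim. ∎

### A.5. Proof of Theorem 7

Lemmas 2(i) and 6(i) show that $\iota$ vanishes on the right-hand side of (7). That set is therefore contained in $\sigma(L)$.

Let $\operatorname{Re}z>\beta$. The improper integral $\int_0^\infty e^{-z\theta}\bar A_\theta\,\mathrm d\theta$ converges by Lemma 5(ii) if $\delta_2>0$. It converges by Lemma 5(i) if $\delta_2=0$, since then $\beta=\omega$. Hence $z\notin\sigma(\bar L)$, and the integral is the resolvent (Engel and Nagel, 2000, Theorem II.1.10).

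The domain of $\bar L$ is the image of $\operatorname{dom}L$ (ibid., II.2.4). If also $z\notin\Lambda$, then $z-L$ is bijective on $\mathcal P$ and on the quotient, and so $z\notin\sigma(L)$. This proves (7).

The lower bound in (8) is Lemma 6(ii). For the upper bound, let $z=a+iN$. We estimate the integral by Lemma 5(i) on $[0,T]$ and by (6) on the intervals $[T+j,T+j+1]$. This gives
$$\|(z-\bar L)^{-1}\|\le B_N:=q(T)e^{(\omega-a)T}=|N|^{(\omega-a)/\delta_2+o(1)}.$$

It remains to lift this bound to $\mathcal H$. For $g\in\operatorname{dom}L$,
$$A_\tau g-e^{z\tau}g=\int_0^\tau e^{z(\tau-\theta)}A_\theta(L-z)g\,\mathrm d\theta. \tag{21}$$
If $\|(z-L)g\|\le1$, then $\|g-p\|\le B_N$ for some $p\in\mathcal P$. By (21), $\|(A_\tau-e^{z\tau})p\|\le C(1+B_N)$ for $\tau\le1$. With $\tau=\pi/|N|$, the restriction of $A_\tau-e^{z\tau}$ to $\mathcal P$ tends to $2I$. Hence $\|g\|\le C(1+B_N)$ for large $|N|$. ∎

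### A.6. Proof of Theorem 8

The entire function $m$ is bounded and Lipschitz on each left half-plane. It tends to $0$ uniformly as $\operatorname{Re}z\to-\infty$.

*The inclusion $\supset$.* Let $\jmath(\lambda)=\inf_{\|g\|=1}\|(\lambda-A_\nu)g\|$, which is a $1$-Lipschitz function of $\lambda$. Integrating (21) against $\nu$ gives $\jmath(m(z))\le C\iota(z)$ on each left half-plane. Since $\iota=0$ on $\sigma(L)$, the set $m(\sigma(L))$ lies in $\sigma(A_\nu)$. So does its limit point $0$.

Let $\lambda=\lim m(z_n)$ be a nonzero point of $\mathcal C_\nu$. Along a subsequence, $\operatorname{Re}z_n\to a\le\omega$ and $|\operatorname{Im}z_n|\to\infty$. For $a'<a$, Lemma 6 gives $\iota(a'+i\operatorname{Im}z_n)\to0$; we use part (ii) if $\delta_2>0$ and part (i) otherwise. Thus $\jmath(\lambda)\le C(a-a')$. Letting $a'\uparrow a$ gives $\lambda\in\sigma(A_\nu)$.

*The inclusion $\subset$.* Let $\lambda$ lie outside the right-hand side of (9), so that $\lambda\ne0$. The eigenvalues of $A_\nu$ on $\mathcal P$ belong to $m(\Lambda)$. It therefore suffices to invert $\lambda-m(\bar L)$ on the Hilbert space $\mathcal H/\mathcal P$.

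Since $\lambda\notin\mathcal C_\nu$ and $m$ is Lipschitz, there is $c>\omega$ such that $|\lambda-m|$ is bounded away from zero on $\{\operatorname{Re}z\le c\}$ outside a bounded set. Let $z_1,\dots,z_k$ be the zeros of $\lambda-m$ in this half-plane, with multiplicity. None lies in $\sigma(L)$. Hence $\operatorname{Re}z_j>\beta$, and $z_j\notin\sigma(\bar L)$ by A.5. Put
$$B(z)=\prod_{j=1}^k\frac{z_j-z}{c+1-z},\qquad u=\frac{Bm}{\lambda-m}.$$
The operator $B(\bar L)$ is bounded and invertible. The function $e^{-\tau_0z}u(z)$ is bounded and holomorphic on $\{\operatorname{Re}z<c\}$, so $u(\bar L)$ is bounded by Lemmas 3 and 5(i). The identity $(\lambda-m)(B+u)=\lambda B$ now shows that $\lambda-m(\bar L)$ is invertible.

*Rajchman laws.* For real $a$, approximate $e^{a\tau}$ uniformly on $[\tau_0,\tau_1]$ by trigonometric polynomials. This shows $m(a+iN)\to0$ as $|N|\to\infty$. The convergence is locally uniform in $a$ by the Lipschitz bound, so $\mathcal C_\nu=\{0\}$. ∎

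### A.7. Proof of Theorem 10

*Invertibility implies stability.* We first show that the origin is exponentially stable on $\mathbb X$ whenever $L$ or $I-A_\nu$ is surjective. Put $J(x)=\int_0^\infty|\varphi_t(x)|^2\mathrm dt$.

If $V\in\operatorname{dom}L$ solves $-LV=|x|^2$, then
$$V(x)-V(\varphi_T(x))=\int_0^T|\varphi_t(x)|^2\,\mathrm dt.$$
If $V\in\mathcal H$ solves $V-A_\nu V=|x|^2$, let $t_k$ be the sum of $k$ independent intervals with law $\nu$. Then
$$V(x)-\mathbb E\,V(\varphi_{t_n}(x))=\sum_{k<n}\mathbb E|\varphi_{t_k}(x)|^2,$$
and Grönwall's inequality gives $J(x)\le C\sum_k|\varphi_{t_k}(x)|^2$ for every realization.

In both cases $V$ is bounded, so $J$ is finite. Its integrand is uniformly continuous, so every orbit tends to $0$. Passing to the limit in the two identities shows that $V$ is real and $0\le J\le CV$. Thus $V$ has a minimum at the origin, where it is differentiable, and $J(x)=o(|x|)$.

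Suppose that $v^\top F=\lambda v^\top$ with $\operatorname{Re}\lambda\ge0$. The function $e^{-\lambda t}v^\top\varphi_t(x)$ tends to $0$, and its time derivative is $O(|\varphi_t(x)|^2)$. Hence $|v^\top x|\le CJ(x)=o(|x|)$, which forces $v=0$. Therefore $F$ is Hurwitz.

*Parts (a) and (b).* Condition 1 implies stability by the above, and then $\beta<0$ by (7). Condition 3 implies condition 2 by (7), and condition 2 clearly implies condition 1.

If condition 3 holds and $\nu$ is Rajchman, Theorem 8 bounds the spectral radius of $A_\nu$ by $m(\max\{\alpha_1,\beta\})<1$. Conversely, $\sigma(A_\nu)\subset\mathbb D$ implies stability by the above. It also implies $\beta<0$, because otherwise $1=m(0)\in\sigma(A_\nu)$. Part (b) follows from (5), (7) and $s>1$.

*Part (c).* Sufficiency follows from (a) and (b). For necessity, take
$$f(x)=\operatorname{diag}(-1,\dots,-1,-\varrho)\,x,\qquad\varrho>1.$$
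The unit ball is forward invariant, the origin is exponentially stable on it, and $\omega\to\infty$ as $\varrho\to\infty$.

If $d\ge3$, then $\beta=\omega\ge0$ for large $\varrho$. Hence $1\in\sigma(A_\nu)$ for every $\nu$.

If $\nu$ is not Rajchman, choose $|N_n|\to\infty$ with $|m(iN_n)|$ bounded away from zero. By Montel's theorem, a subsequence of $m(\cdot+iN_n)$ converges to an entire function $m_\infty$ with $m_\infty(0)\ne0$. Since $|m_\infty(z)|\le m(\operatorname{Re}z)\to0$ as $\operatorname{Re}z\to-\infty$, this function is not constant. By Liouville's theorem, $|m_\infty(z_0)|>1$ for some $z_0$, which depends only on $\nu$. Once $\omega\ge\operatorname{Re}z_0$, we have $m_\infty(z_0)\in\mathcal C_\nu\subset\sigma(A_\nu)$. ∎

### A.8. Proof of Corollary 11

Normalize so that $\|g\|+\|Lg\|=1$, and let $\Pi$ be the orthogonal projection onto $\mathcal P$. We have
$$A_tg=\int_t^{t+1}A_\theta g\,\mathrm d\theta-\int_t^{t+1}\!\!\int_t^{t'}A_\theta Lg\,\mathrm d\theta\,\mathrm dt'.$$
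Hence $\|(I-\Pi)A_tg\|\le q(t)e^{\beta t}$. This follows from (6) with $z=0$ if $\delta_2>0$, and from Lemma 5(i) otherwise.

For integers $n$, the vectors $p_n=\Pi A_ng$ satisfy $p_{n+1}=A_1p_n+\Pi A_1(I-\Pi)A_ng$. By Lemma 2(i), $\|A_n|_{\mathcal P}\|\le q(n)e^{\alpha_1n}$. Summing the recursion gives $\|p_n\|\le q(n)e^{\max\{\alpha_1,\beta\}n}$. The bound extends to all $t\ge0$ because $\|A_t\|$ is bounded on $[0,1]$. ∎
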